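# A dimension-free guarantee for event-triggered output feedback with affine actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many Networked Control Systems (NCSs), a powerful device sends occasional packets to an actuator that measures the plant output but can only evaluate affine expressions. In this article, we bound the robustness that this architecture gives up compared with an unrestricted controller. We consider detectable LTI plants with $q$ outputs, known initial state, compact convex constraints, and a compact, convex and symmetric set of disturbances and nondegenerate measurement noise. Suppose some causal output feedback satisfies the constraints. We show that an event-triggered scheme with an affine actuator satisfies them once the uncertainty is scaled by $c_0/(qM\ln(2qM))$, where $M$ is the base period of a sufficiently large and initially full token bucket. The constant $c_0$ is absolute, so the factor is independent of the plant order and the number of inputs. For $M\ge2$, no factor above $1/(q(M-1))$ holds for all plants. Below the full transmission rate, no positive plant-independent factor holds for time-triggered schemes, or for a bucket size fixed in advance. The guarantee is an existence result and does not bound the computational effort of the sender.

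## I. Introduction

Event-triggered control (ETC) uses current measurements to decide when a packet is sent. Rollout ETC [2] bases this decision on predictions, which makes it possible to respect a prescribed traffic specification (TS). Wildhagen and Allgöwer [1] combined rollout ETC with tube-based model predictive control (MPC) to handle hard constraints, bounded disturbances and noisy outputs under a token bucket TS.

Of the three actuators compared in [1], the *local measurement actuator* yields the smallest tubes in the numerical study. It sees the plant output and applies a linear error feedback, while all optimization takes place in a smart sensor on the other side of the network. Similar divisions of labor appear in networked MPC with lean local nodes [4] and in packetized MPC [5]. The analysis in [1] certifies one particular design. It leaves open how much less uncertainty the architecture tolerates than the best output feedback, and whether event-triggering contributes to this worst-case tolerance at all. In a related setting with state measurements, ETC cannot improve both the $\ell_2$ gain and the rate of optimal periodic control [3].

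Nonlinear controllers can outperform linear ones under bounded disturbances [6]. Affine policies are optimal for certain scalar problems [7]. For covering constraints, affine two-stage policies [8] and piecewise affine multi-stage policies [9] have approximation factors which, for general uncertainty sets, grow with the total number of uncertain parameters. These guarantees assume that the uncertainty is observed directly, in which case one can also interpolate between the inputs for extreme scenarios [10]. Under output feedback, disturbances can accumulate unseen and then surface in a single measurement. Observer-based tubes [1], [11] allow for the largest possible innovation in every step.

In this article, we compare the architecture with *all* causal output feedback controllers. We treat detectable plants with known initial state, compact convex constraints, and symmetric convex uncertainty with nondegenerate noise. Unlike in [1], a packet may carry feedback gains. We obtain three results.

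1. With a sufficiently large, initially full bucket, ETC and an affine actuator retain a fraction $c_0/(qM\ln(2qM))$ of the uncertainty tolerated by any reference controller (Theorem 8). The plant enters this fraction only through its number of outputs $q$.
2. Over this class of plants, the fraction is optimal up to a factor $O(\ln(2qM))$ (Theorem 10).
3. Below the full rate, the guaranteed fraction is zero for time-triggered schemes, and also for ETC whose bucket size may not depend on the plant. This happens already with one input and one output (Theorem 11).

To our knowledge, no guarantee independent of the plant order and of the dimension of the uncertainty was available for this problem.

The scheme averages the inputs that the reference controller would apply under an additional random disturbance. We steer the distribution of this disturbance so that its mean absorbs new measurements, which makes the average affine in them. Several ingredients are borrowed. Averaging over scenarios is the idea behind [10]. The coordinates come from Pisier's regular version of Milman's ellipsoid and from the $\ell$-position [12]. The trigger monitors the Wills functional [13], whose role in sequential prediction is developed in [14], and events are counted as in Littlestone's halving argument [15]. We also use Talagrand's transport inequality [16] and a potential from the method of conditional probabilities.

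Section II describes the NCS. Section III constructs the trigger and the random disturbance. Section IV presents the control scheme, its guarantees and their limits. Section V gives an example, and Section VI concludes. The longer proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the 1-norm, $\|\cdot\|$ for the spectral norm, and $a_+=\max\{a,0\}$, $a_-=(-a)_+$. A set $R$ is symmetric if $R=-R$. A convex body is a compact convex set with nonempty interior. For a vector $z$ of leading coordinates, $R[z]:=\{z':(z,z')\in R\}$ is the corresponding section. In any dimension, $\mu$ is the standard Gaussian measure and $\zeta$ is a random vector with law $\mu$.

## II. NCS Architecture

### A. Plant

We consider the plant

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+w(k),\qquad x(0)=x_0,\\
y(k)&=Cx(k)+v(k),
\end{aligned}\tag{1}
$$

with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^q$ and the constraint $(x(k),u(k))\in\mathbb S$. We call $\omega=(w,v)$ the uncertainty and say that it has *level* $\alpha$ if $\omega(k)\in\alpha\mathbb D$ for all $k$.

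**Assumption 1.** The pair $(A,C)$ is detectable and $x_0$ is known. The set $\mathbb S$ is compact and convex. The set $\mathbb D\subset\mathbb R^{n+q}$ is compact, convex and symmetric, and its projection onto $v$ has nonempty interior.

The usual products $\mathbb S=\mathbb X\times\mathbb U$ and $\mathbb D=\mathbb W\times\mathbb V$ are special cases.

The *purified output* $\eta=\mathcal O\omega$ is the output of (1) for $x_0=0$ and $u=0$. The difference $y(k)-\eta(k)$ is a known linear function of $x_0$ and past inputs. Hence, causal laws in $y$ and causal laws in $\eta$ are interchangeable, and so are affine ones [17].

### B. Smart sensor

The smart sensor chooses the transmission decision $\gamma(k)\in\{0,1\}$ and the content of the packet as functions of $y(0),\dots,y(k)$, with $\gamma(0)=1$. Its computations are not restricted. A scheme is *time-triggered* if $\gamma(k)$ depends on $k$ only.

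### C. Network and token bucket TS

As in [1], packets arrive without delay or loss. For integers $1\le g\le c\le b$, the bucket level evolves as

$$
\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\;b\},\qquad \beta(0)=b. \tag{2}
$$

The TS requires $\beta(k)\ge0$ for all $k$, and its base period is $M:=\lceil c/g\rceil$. By considering the last time at which the bucket was full, one sees that the TS holds if, for every $L$, any $L$ consecutive steps contain at most $(b+gL)/c$ transmissions.

### D. Actuator

The actuator sees the same output as the sensor. A packet sent at time $k$ contains vectors $\bar u_i$ and gains $K_{ij}$. Until the next packet arrives, the actuator applies

$$
u(k+i)=\bar u_i+\sum_{j=1}^{i}K_{ij}\,y(k+j),\qquad i=0,1,\dots \tag{3}
$$

All three actuators of [1] produce inputs of this form.

### E. Overall NCS

A scheme consists of a smart sensor and an actuator (3). It *tolerates level* $\alpha$ if the constraints and the TS hold at all times for every uncertainty of level $\alpha$. We normalize $\mathbb D$ by means of a reference controller, which is subject to neither (2) nor (3).

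**Assumption 2.** There is a causal, Borel measurable output feedback $u(k)=F_k(\eta(0),\dots,\eta(k))$ that satisfies the constraints for every uncertainty of level $1$.

Since $\mathbb S$ is compact, we may take each $F_k$ to be bounded on its whole domain.

## III. Absorbing the influence of new measurements

We divide time into *episodes* $\{jT,\dots,(j+1)T-1\}$, $j\ge0$. In this section, we first bound the part of an episode's outputs that cannot be predicted from the past. We then choose coordinates for it. Finally, we construct a random vector whose mean follows the measurements between transmissions.

### A. Bound for the unpredictable outputs

Let $\mathbb Y\subset\mathbb R^{qT}$ be the set of all $(\eta(T),\dots,\eta(2T-1))$ generated by uncertainties of level $1/8$ for which $\eta(0)=\dots=\eta(T-1)=0$.

**Lemma 3.** Suppose Assumption 1 holds. Then $\mathbb Y$ is a symmetric convex body. Moreover, there is a $T_0$, depending only on $(A,C,\mathbb D)$, such that the following holds for $T\ge T_0$. If two uncertainties of level $\alpha>0$ produce the same purified outputs before an episode, then their purified outputs on that episode differ by an element of $32\alpha\mathbb Y$.

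*Proof.* The set $\mathbb Y$ is compact, convex and symmetric. Since $v(k)$ enters $\eta(k)$ directly, uncertainties that vanish before time $T$ already generate a spanning subset of $\mathbb R^{qT}$.

Let $\Psi_k$ be the set of states reached at time $k$, from $x_0=0$ with $u=0$, by uncertainties of level $1$ with $\eta(0)=\dots=\eta(k-1)=0$. These sets are convex and symmetric. They increase with $k$, because one can prepend zeros. Choose $L_o$ such that $A-L_oC$ is Schur. While the output vanishes,

$$x(k+1)=(A-L_oC)x(k)+w(k)-L_ov(k),$$

so $\Psi:=\bigcup_k\Psi_k$ is bounded. The closure of $\Psi/2$ is a compact subset of the relative interior of $\Psi$. It therefore lies in the convex hull of finitely many points of $\Psi$, and hence in some $\Psi_{T_0}$.

Now divide the difference of the two uncertainties by $4\alpha$. The result has level $1/2$ and zero output before the episode. Its state at the start of the episode lies in $\Psi/2\subseteq\Psi_T$, so its output on the episode lies in $8\mathbb Y$. ∎

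### B. Choice of coordinates

We measure the size of a nonempty compact set $R\subset\mathbb R^d$ by its Wills functional, in the normalization

$$
\mathcal W(R):=\mathbb E\max_{r\in R}e^{\zeta^\top r-|r|^2/2}
=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(z,R)^2/2}\,dz,
$$

with $\mathcal W:=1$ in dimension zero. The second expression shows that $\mathcal W$ is at least $1$, monotone, subadditive over unions, and invariant under translations and orthogonal maps. Restricting the maximum in the first expression shows that $\mathcal W(R[z])\le\mathcal W(R)$ for every nonempty section.

The next result provides causal coordinates in which $\mathbb Y$ has a large Gaussian measure, while small multiples of it have a small Wills functional. It is proved in Appendix A.

**Lemma 4.** There is an absolute constant $c_1\ge1$ with the following property. For every symmetric convex body $Y\subset\mathbb R^d$ and every $\rho\ge2$, there is an invertible lower triangular matrix $U$ such that, for all $a>0$,

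$$
\ln\frac1{\mu(UY)}\le1+\frac{c_1d}{\rho},\qquad
\ln\mathcal W(aUY)\le c_1d\Big(\frac1\rho+a\ln\rho\Big). \tag{4}
$$

### C. Trigger rule and virtual output

Fix compact sets $Y,R\subset\mathbb R^{qT}$ with $\mu(Y)>0$, and a maximal inter-event time $H$. A vector $r\in R$ is revealed in $T$ steps of $q$ entries each, and $r_{\le t}$ denotes its first $qt$ entries. As $r$ is revealed, we choose event times and the law of a random vector $\xi\in Y$, the *virtual output*.

Set $\delta:=1/500$ and $\bar\kappa:=1/(8\pi qH)$. Let $\nu$ be $\mu$ conditioned on $Y$, and let

$$p_t(\xi):=\mu(Y[\xi_{\le t}]),$$

where $p_T$ is the indicator of $Y$. Suppose $t<T$ is an event time, starting with $t=0$, and suppose the law of $\xi_{\le t}$ has been fixed with a bounded density relative to the marginal of $\nu$. Let $P$ extend this law to all of $\xi$ by the conditional distribution of $\nu$. The *segment* up to the next event is constructed in three steps.

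*1) Planned length.* Under $P$ and given $\xi_{\le t}$, the next $qi$ entries have density $\varphi_i:=p_{t+i}/p_t$ relative to $\mu$. Define $\kappa_i:=\mathbb E_P(\ln\varphi_i)_+$. The planned length $\ell$ is the smallest $i\ge1$ for which

$$\kappa_i>\bar\kappa,\quad\text{or}\quad i=H,\quad\text{or}\quad t+i=T.$$

*2) Trigger.* With $R':=R[r_{\le t}]$, define

$$
\Theta_s:=\Big\{z\in\mathbb R^s:\ R'[z]\neq\emptyset,\ \ \mathcal W(R'[z])\ge\frac{\mathcal W(R')}{1+\delta}\Big\}. \tag{5}
$$

The next event occurs at the first time $t+i$ at which either $i=\ell$, or the vector of the $qi$ new entries of $r$ lies outside $\Theta_{qi}$. If $i<\ell$, we call the segment *interrupted*. Thus, an interruption occurs when new data have shrunk the set of possible futures by a fixed factor. Every prefix of an element of $\Theta_s$ again satisfies (5).

*3) Update of the law.* Let $\bar s$ be the largest $s\le q(\ell-1)$ with $\Theta_s\ne\emptyset$, possibly zero, and pick $z^\circ\in\Theta_{\bar s}$. Let $\xi'=(\xi'_1,\dots,\xi'_{\bar s})$ be the entries of $\xi$ that follow $\xi_{\le t}$. The following lemma, proved in Appendix B, allows us to move their mean by a small change of density.

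**Lemma 5.** There are bounded functions $h_s$ of $(\xi_{\le t},\xi'_1,\dots,\xi'_s)$, $s=1,\dots,\bar s$, with the following properties.

1. Each $h_s$ has zero mean under $P$, conditionally on all entries of $\xi$ preceding $\xi_s'$.
2. The matrix $\Gamma:=\mathbb E_P[\xi'h^\top]$ is lower triangular and invertible.
3. Let $\Gamma_s$ be its leading $s\times s$ block. For $s\le\bar s$ and $z\in\Theta_s$, the function
$$Z(z):=h_{1:s}^\top\,\Gamma_s^{-1}(z-z^\circ_{1:s})$$
satisfies $|Z(z)|\le1/8$.

We also define

$$G:=\tfrac12\big(\mathbf 1_{\{\varphi_\ell\ge1\}}-P(\varphi_\ell\ge1\mid\xi_{\le t})\big).$$

This term does not depend on the new data. It favors paths with a large $p_{t+\ell}$, which leave more room for later segments.

Suppose the next event occurs at $t+i$, and let $z$ collect the $q(i-1)$ entries of $r$ revealed strictly between the two events. We let the law of $\xi_{\le t+i}$ be the corresponding marginal of

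$$
\big(1+G+Z(z)\big)\,P. \tag{6}
$$

The density in (6) lies in $[3/8,13/8]$ and has conditional mean one given $\xi_{\le t}$. Hence the earlier marginal is unchanged, and the construction can be repeated. The final law is absolutely continuous with respect to $\nu$, so $\xi\in Y$ almost surely. The properties needed later are collected next and proved in Appendix C.

**Proposition 6.** For every $r\in R$, the construction has the following properties.

1. Whether $t$ is an event time, and the law of $\xi_{\le t}$, depend only on $r_{\le t}$.
2. Fix an event time $t$, the data $r_{\le t}$, and $t'>t$. Over all continuations with no event in $(t,t']$, the vector $r_{\le t'}-\mathbb E\xi_{\le t'}$ is constant, and the law of $\xi_{\le t'}$ is an affine function of the new entries of $r$.
3. The number of events in $\{1,\dots,T\}$ is at most
$$
1+\frac TH+101\,qH\ln\frac1{\mu(Y)}+4600\ln\mathcal W(R). \tag{7}
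$$

## IV. Event-triggered output feedback

In this section, we turn Proposition 6 into a control scheme and state its guarantees. We then show how far they could be improved and which features of the scheme are necessary.

### A. Preliminaries: parameters and virtual uncertainty

We choose

$$
H:=4M,\qquad T:=\max\{T_0,\,2000\,qM^2\},\qquad \rho:=21000\,c_1(qM)^2, \tag{8}
$$

and take $U$ from Lemma 4, applied to $\mathbb Y$.

Let $\eta_j$ be the purified output on episode $j\ge1$. Before this episode, the sensor picks an uncertainty of level $\alpha$ that is consistent with the past data, and computes its output $\hat\eta_j$ on the episode. It then runs the construction of Section III-C with

$$
Y:=U\mathbb Y,\qquad R:=U(\hat\eta_j+32\alpha\mathbb Y),\qquad r:=U\eta_j. \tag{9}
$$

Lemma 3 gives $r\in R$. Since $U$ is lower triangular, $r$ is revealed causally. We denote the resulting virtual output by $\xi_j$. For a given sequence $\eta$, we take $\xi_1,\xi_2,\dots$ to be independent.

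By the definition of $\mathbb Y$, there is an uncertainty of level $1/8$, supported on episodes $j-1$ and $j$, whose output is zero before episode $j$ and equals $U^{-1}\xi_j$ on it. Let $\sigma_j$ be the one of least Euclidean norm, which is a Borel function of $\xi_j$. The *virtual uncertainty* and its output are

$$
\omega':=\omega+\sum_{j\ge1}(\sigma_j-\mathbb E\sigma_j),\qquad
\eta':=\eta+\sum_{j\ge1}\mathcal O(\sigma_j-\mathbb E\sigma_j). \tag{10}
$$

On episode $j\ge1$, the latter equals

$$
\eta'_j=U^{-1}\big(r-\mathbb E\xi_j+\xi_j\big)+\sum_{1\le i<j}\big(\mathcal O(\sigma_i-\mathbb E\sigma_i)\big)_j. \tag{11}
$$

By Proposition 6, the law of $(\eta'(0),\dots,\eta'(k))$ is therefore known to the sensor at time $k$.

### B. Algorithm

The control input is the average of the reference inputs,

$$
u(k):=\mathbb E\,F_k(\eta'(0),\dots,\eta'(k)). \tag{12}
$$

**Algorithm 7.**

1. In episode $0$, transmit the input (12) in every step.
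2. In each episode $j\ge1$, run the construction of Section III-C with the data (9). Transmit at time $jT+t-1$ whenever $t\ge1$ is an event time.
3. In each packet from time $T-1$ on, send the current value of (12), together with the coefficients of (12) as an affine function of the outputs measured before the next event.

The last step of every episode is an event time, so its packet covers the first segment of the next episode. The scheme is deterministic, since the virtual uncertainty appears only inside expectations.

### C. Theoretical properties: robust constraint satisfaction and convergence

Our main result is proved in Appendix D.

**Theorem 8 (Dimension-Free Guarantee).** There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions 1 and 2 hold, $b\ge2cT$ with $T$ from (8), and

$$
0<\alpha\le\frac{c_0}{qM\ln(2qM)}.
$$

Then Algorithm 7 can be implemented by an actuator (3), its packets are at most $4M$ steps apart, and it tolerates level $\alpha$.

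Suppose in addition that the reference controller makes the state converge to a closed convex set $\mathbb A$ for every uncertainty of level $1$. Then Algorithm 7 makes it converge to $\mathbb A$ for every uncertainty of level $\alpha$.

**Remark 9.** A packet contains $O(mqM^2)$ real numbers, and the actuator needs neither a plant model nor an observer. As a function of $\eta$, the trigger rule does not depend on the constraints or on the reference controller.

### D. Limits of the architecture

The next two results are proved in Appendices E and F. The first shows that only the logarithm and the constant in Theorem 8 leave room for improvement.

**Theorem 10 (Near Optimality).** Let $q\ge1$ and $M\ge2$. There is a plant with $q$ outputs and $2^{q(M-1)}$ inputs, satisfying Assumptions 1 and 2, for which no scheme tolerates a level above $1/(q(M-1))$, whatever the bucket size.

The second shows that both the event trigger and the plant-dependent bucket size are needed.

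**Theorem 11 (Necessity of Events and Bursts).** Let $g<c$. For every $N\ge2$, there is a plant of order $2N-1$ with one input and one output, satisfying Assumptions 1 and 2, such that the following holds for this family.

1. No time-triggered scheme tolerates a level above $4c/((c-g)N)$, whatever the bucket size.
2. For every bucket size $b$ and every $\alpha>0$, there is an $N$ for which no scheme tolerates level $\alpha$.

## V. Example

The plants of Theorem 11 are transport lines with a noisy sensor at the end:

$$
\begin{aligned}
x_i(k+1)&=x_{i+1}(k)+w_i(k),\quad i<N,\\
x_N(k+1)&=w_N(k),\qquad y(k)=x_1(k)+v(k).
\end{aligned}\tag{13}
$$

The uncertainty set is given by $|w|_1\le1$ and $|v|\le1$. Another $N-1$ undisturbed states store past inputs, and the initial state is zero. The input must cover the arriving load and respect a budget:

$$
u(k)\ge|x_1(k)|,\qquad\sum_{i=0}^{N-1}u(k-i)\le4N. \tag{14}
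$$

We have $x_1(k)=\sum_{i=1}^Nw_i(k-i)$. At level $\alpha$, any $L$ consecutive steps therefore satisfy

$$
\sum_k|x_1(k)|\le\alpha(L+N). \tag{15}
$$

Hence the reference controller $u=|y|+1$ satisfies (14) at level $1$. We make $\mathbb S$ compact by adding box constraints that this controller respects.

A load of $\pm\alpha N$ can arrive without warning. A time-triggered affine law must provide for both signs in every step without a packet, and this exhausts the budget.

For this plant, a simple trigger avoids the difficulty. Let $\alpha=1/(M+1)$. The sensor transmits $u=|y|+\alpha$ whenever $|y|>1$, and the actuator applies $u=1+\alpha$ otherwise. Then $|x_1|\le u\le|x_1|+1+\alpha$, so (14) follows from (15). Every transmission after the initial one requires $|x_1|>1-\alpha$. Thus, any $L$ steps contain at most $1+(L+N)/M$ transmissions.

For the rate $g=1$, $c=3$ used in [1], this scheme tolerates level $1/4$ for every $N$, with $b=N+3$. By Theorem 11, no time-triggered scheme tolerates more than $6/N$.

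## VI. Summary and Outlook

Under Assumptions 1 and 2, an affine actuator with event-triggered packets and a sufficiently large bucket retains a plant-independent fraction of the uncertainty tolerated by any output feedback. Up to a logarithm, the best such fraction is proportional to the packet rate divided by the number of outputs. Below the full rate, neither time-triggering nor a bucket of predetermined size provides such a guarantee.

Several questions remain. The constant $c_0$ from our proof is very small, and Algorithm 7 requires high-dimensional integrals, so a tractable scheme with a comparable guarantee would be valuable. We do not know whether the logarithm can be removed, whether plants with few inputs admit a better dependence on $M$, or how large the bucket must be. Asymmetric uncertainty sets and different measurements at the sensor and the actuator are also not covered.

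## Appendix

### A. Proof of Lemma 4

Write $\operatorname{wd}(R):=\mathbb E\max_{r\in R}\zeta^\top r$, and let $\|\cdot\|_Y$ be the norm with unit ball $Y$. We use four known results. In them, $Y\subset\mathbb R^d$ is any symmetric convex body, ellipsoids are centered, and $c',c''$ are absolute constants.

- **(a)** There is an ellipsoid $\mathcal E$ such that, for every $\rho\ge1$, the body $Y$ is covered by at most $e^{c'd/\rho}$ translates of $\rho\mathcal E$, and $\mathcal E$ by at most $e^{c'd/\rho}$ translates of $\rho Y$ [12, Cor. 7.16].
- **(b)** If $\mathcal E\subseteq Y\subseteq\lambda\mathcal E$ for some ellipsoid, there is an invertible $V$ with $\mathbb E\|\zeta\|_{VY}\cdot\operatorname{wd}(VY)\le c''d(1+\ln\lambda)$ [12, Thms. 2.5 and 3.11].
- **(c)** $\ln\mathcal W(R)\le\operatorname{wd}(R)$ for every nonempty compact $R$ [13].
- **(d)** $\mu(z+Y)\le\mu(Y)$ for every $z$ [18].

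Take $\mathcal E$ from (a) and set $Y_1:=(Y\cap\rho\mathcal E)+\mathcal E/\rho$. Then $\mathcal E/\rho\subseteq Y_1\subseteq2\rho\mathcal E$. Apply (b) to $Y_1$ and scale $V$ so that

$$
\mathbb E\|\zeta\|_{VY_1}=\tfrac14,\qquad \operatorname{wd}(VY_1)\le4c''d\,\big(1+\ln(2\rho^2)\big).
$$

Markov's inequality gives $\mu(VY_1/2)\ge1/2$. Since $Y_1\subseteq Y+\mathcal E/\rho$, fact (a) shows that $Y_1/2$ is covered by at most $e^{c'd/\rho}$ translates of $Y$. With (d), we obtain

$$\mu(VY)\ge\tfrac12e^{-c'd/\rho}.$$

Next, $Y$ is a union of at most $e^{c'd/\rho}$ sets of the form $Y\cap(z+\rho\mathcal E)$. Two points of such a set differ by an element of $2(Y\cap\rho\mathcal E)$, so the set lies in a translate of $2Y_1$. Subadditivity and (c) give

$$
\ln\mathcal W(aVY)\le c'd/\rho+2a\operatorname{wd}(VY_1).
$$

This proves (4) with $V$ in place of $U$, for a suitable $c_1$. Finally, write $V$ as an orthogonal matrix times a lower triangular matrix $U$. The orthogonal factor changes neither $\mu$ nor $\mathcal W$. ∎

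### B. Proof of Lemma 5

If $\bar s=0$, then $Z=0$ and there is nothing to prove. Otherwise, translate $R'$ so that $z^\circ=0$. Then $0\in\Theta_s$ for all $s\le\bar s$.

*Step 1: the sets $\Theta_s$ are small.* For $z\in\mathbb R^s$, let $\Lambda(z):=\exp(\zeta_{1:s}^\top z-|z|^2/2)$. For every $z\in\Theta_s$,

$$
\mathbb E\Big[\max_{r\in R'}\Lambda(r)\,\Big|\,\zeta_{1:s}\Big]\ge\Lambda(z)\,\mathcal W(R'[z])\ge\Lambda(z)\frac{\mathcal W(R')}{1+\delta}.
$$

Let $\tau\le\bar s$ be a stopping time of $\zeta$. Taking the supremum over $z$, integrating over $\{\tau=s\}$ and summing over $s$ yields

$$
\mathbb E\sup_{z\in\Theta_\tau}\Lambda(z)\le1+\delta. \tag{16}
$$

First take $\tau=s$ constant. Since $\mathbb E\max\{1,\Lambda(z)\}=1+\Pr(|\zeta_1|\le|z|/2)$ and $\Pr(|\zeta_1|\le3\delta/2)>\delta$, we get

$$
|z|\le3\delta\quad\text{for all }z\in\Theta_s. \tag{17}
$$

Next let $\varepsilon_s:=\operatorname{sign}\zeta_s$, and let $\tau\le\bar s$ be a stopping time of $\varepsilon$. We have $\mathbb E[\zeta\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon$. Jensen's inequality, (16) and (17) therefore give

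$$
\mathbb E\sup_{z\in\Theta_\tau}\varepsilon_{1:\tau}^\top z\le\sqrt{\pi/2}\,\big(\delta+\tfrac92\delta^2\big)\le\tfrac32\delta.
$$

The supremum is nonnegative. Stopping when it first exceeds $6\delta$, and at $\bar s$ otherwise, shows that this happens with probability at most $1/4$. The same holds with $-\varepsilon$ in place of $\varepsilon$. Define

$$
\tau^*:=\min\Big\{s\le\bar s:\ \sup_{z\in\Theta_s}|\varepsilon_{1:s}^\top z|>6\delta\Big\},
$$

with $\min\emptyset=\infty$. Then $\Pr(\tau^*\ge s)\ge1/2$ for all $s$.

*Step 2: definition of $h$.* Set

$$
\lambda_s:=\frac{\sqrt{\pi/2}}{\Pr(\tau^*\ge s)},\qquad h_s:=\lambda_s\,\varepsilon_s\,\mathbf 1_{\{\tau^*\ge s\}}.
$$

The numbers $\lambda_s$ are nondecreasing and at most $\sqrt{2\pi}$. The event $\{\tau^*\ge s\}$ is determined by $\varepsilon_{1:s-1}$. Consequently, the $h_s$ are martingale differences, and

$$
\mathbb E[\zeta_{1:\bar s}h^\top]=I,\qquad \mathbb E[hh^\top]\preceq\pi I,\qquad |h|\le\sqrt{2\pi qH}. \tag{18}
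$$

Let $z\in\Theta_s$. Its prefixes lie in the corresponding sets (5). By the definition of $\tau^*$ and (17), the stopped sums $\sum_{i\le\min\{j,\tau^*\}}\varepsilon_iz_i$, $j\le s$, are at most $9\delta$ in absolute value. Summation by parts gives

$$
|h_{1:s}^\top z|\le2\sqrt{2\pi}\cdot9\delta\le46\delta. \tag{19}
$$

*Step 3: coupling with $\xi'$.* We now realize $\zeta_{1:\bar s}$ as a function of $\xi$. To obtain $\zeta_s$, apply to $\xi'_s$ its conditional distribution function under $P$ given all preceding entries, and then the standard normal quantile function. The conditional laws have densities, so $\zeta_s$ is standard normal and independent of the preceding entries of $\xi$. This proves property 1 and shows that $\Gamma$ is lower triangular.

Talagrand's inequality [16] states the following. If a real random variable is coupled increasingly with a standard normal one, their mean squared difference is at most twice the relative entropy of its law with respect to $\mu$. We apply this to each conditional law. The chain rule for relative entropy and the choice of $\ell$ give

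$$
\mathbb E_P|\xi'-\zeta_{1:\bar s}|^2\le2\,\mathbb E_P\ln\varphi_{\ell-1}\le2\kappa_{\ell-1}\le2\bar\kappa.
$$

By (18) and the Cauchy–Schwarz inequality,

$$
\|\Gamma-I\|=\big\|\mathbb E_P[(\xi'-\zeta_{1:\bar s})h^\top]\big\|\le\sqrt{2\pi\bar\kappa}=\frac1{2\sqrt{qH}}.
$$

This proves property 2 and implies $\|\Gamma_s^{-1}-I\|\le1/\sqrt{qH}$. Combining (17)–(19), we conclude that

$$
|Z(z)|\le46\delta+\sqrt{2\pi qH}\cdot\frac{3\delta}{\sqrt{qH}}\le54\delta<\tfrac18.
$$

This is property 3. ∎

### C. Proof of Proposition 6

Since $\Gamma$ is lower triangular, the coefficient of $h_s$ in $Z(z)$ depends only on $z_{1:s}$. By property 1 of Lemma 5, the terms with $s>qi$ do not affect the law of $\xi_{\le t+i}$. Later segments do not affect it either.

Suppose no event has occurred in $(t,t+i]$, and let $z\in\Theta_{qi}$ be the new data. The law of $\xi_{\le t+i}$ is then the marginal of $(1+G+Z(z))P$, which is affine in $z$. At an event time, the law is fixed by (6) using only data already revealed. The trigger is causal by definition. Moreover, in the absence of an event,

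$$
\mathbb E\,\xi'_{1:qi}=\mathbb E_P\big[(1+G)\xi'_{1:qi}\big]+z-z^\circ_{1:qi},
$$

so $z-\mathbb E\xi'_{1:qi}$ does not depend on $z$. This proves statements 1 and 2.

For statement 3, let $N_1$ be the number of interrupted segments. The quantity $\mathcal W(R[r_{\le t}])$ is nonincreasing in $t$ and at least $1$. Every interruption divides it by more than $1+\delta$. Hence

$$
N_1\le501\ln\mathcal W(R). \tag{20}
$$

Let $N_2$ be the number of uninterrupted segments with $\kappa_\ell>\bar\kappa$. We bound it using the potential

$$\Pi_t:=\mathbb E\ln p_t(\xi)\le0,\qquad \Pi_0=\ln\mu(Y).$$

The potential is finite, because $\xi_{\le t}$ has a density relative to $\mu$ that is bounded by a multiple of $p_t$.

Conditionally on $\xi_{\le t}$, the $P$-mean of $\ln\varphi_i$ is a relative entropy and thus nonnegative. In particular, $\mathbb E_P(\ln\varphi_i)_-\le\kappa_i$. If the segment is interrupted at $i<\ell$, then

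$$
\Pi_{t+i}-\Pi_t=\mathbb E_P[(1+G+Z)\ln\varphi_i]\ge-2\kappa_i\ge-2\bar\kappa.
$$

If it is not interrupted, write

$$1+G=\big(1-\tfrac12P(\varphi_\ell\ge1\mid\xi_{\le t})\big)+\tfrac12\mathbf 1_{\{\varphi_\ell\ge1\}}.$$

The first summand is a nonnegative function of $\xi_{\le t}$, so it contributes a nonnegative amount to $\mathbb E_P[(1+G)\ln\varphi_\ell]$. The second contributes $\kappa_\ell/2$. Therefore,

$$
\Pi_{t+\ell}-\Pi_t\ge\tfrac12\kappa_\ell-\tfrac18\mathbb E_P|\ln\varphi_\ell|\ge\tfrac14\kappa_\ell\ge0.
$$

Summing over all segments gives $\tfrac14\bar\kappa N_2-2\bar\kappa N_1\le\ln(1/\mu(Y))$, that is,

$$
N_2\le32\pi qH\ln\frac1{\mu(Y)}+8N_1. \tag{21}
$$

Every other segment has length $H$ or ends at $T$, so there are at most $T/H+1$ of them. Together with (20) and (21), this gives (7). ∎

### D. Proof of Theorem 8

*Implementation by (3).* Consider a time $k$ without a transmission, in episode $j$. By statement 2 of Proposition 6, the entries of $r-\mathbb E\xi_j$ up to time $k$ were determined when the last packet was sent. By (11), the value $F_k(\eta'(0),\dots,\eta'(k))$ is thus a fixed bounded function of $\xi_1,\dots,\xi_{j-1}$ and of the entries of $\xi_j$ up to time $k$.

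The laws of $\xi_1,\dots,\xi_{j-1}$ are already fixed. The law of the relevant entries of $\xi_j$ is affine in the new entries of $r$, with coefficients known at the last transmission. Hence (12) is affine in the purified outputs since the last packet. Substituting the earlier inputs recursively gives the form (3). By construction, packets are at most $H=4M$ steps apart.

*Token bucket TS.* The set $R$ in (9) is a translate of $32\alpha U\mathbb Y$. By (4) and (7) with $d=qT$ and $H=4M$, an episode $j\ge1$ contains at most

$$
\frac T{4M}+(1+404\,qM)+\frac{(404\,qM+4600)\,c_1qT}{\rho}+147200\,c_1\alpha qT\ln\rho
$$

transmissions. By (8), the second and third terms are each at most $T/(4M)$. Furthermore, $\ln\rho$ is at most an absolute multiple of $\ln(2qM)$. We can therefore fix an absolute $c_0\le1/4$ for which the last term is also at most $T/(4M)$. The episode then contains at most $T/M\le Tg/c$ transmissions.

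Consider any $L$ consecutive steps. They contain at most $2T$ transmissions in the first and last episodes that they meet, and at most $Lg/c$ in the episodes between. Since $b\ge2cT$, the TS holds.

*Constraints.* Fix an uncertainty $\omega$ of level $\alpha$, and note that $\alpha\le1/2$. This fixes $\eta$ and the laws of all $\xi_j$. By convexity and symmetry of $\mathbb D$, each $\sigma_j-\mathbb E\sigma_j$ has level $1/4$. At most two of these terms are nonzero at any time. Thus, $\omega'$ in (10) has level $1$ almost surely, and $\mathbb E\omega'=\omega$.

Let $(x',u')$ be the closed-loop trajectory of the reference controller under $\omega'$. By Assumption 2, it lies in $\mathbb S$ almost surely. Equation (12) says that $u=\mathbb Eu'$, and linearity of (1) then gives $x=\mathbb Ex'$. Since $\mathbb S$ is compact and convex, $(x(k),u(k))\in\mathbb S$ for all $k$.

*Convergence.* The distance to $\mathbb A$ is a convex function, so $\operatorname{dist}(x(k),\mathbb A)\le\mathbb E\operatorname{dist}(x'(k),\mathbb A)$. The right-hand side tends to zero by dominated convergence. ∎

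### E. Proof of Theorem 10

Let $d:=q(M-1)$ and $C=0$, so that $y=v\in[-1,1]^q$. The state stores the last $M-1$ values of $v$ and the last input. Accordingly, $w$ is a fixed linear image of $v$, and $A$ is nilpotent, so Assumption 1 holds for $(A,C,\mathbb D)$.

The input has one entry $u_a$ for each $a\in\{-1,1\}^d$. The constraints require the current and the stored input to be probability vectors. They also require the mean $\sum_au_aa$ of the stored input to equal the vector of stored values of $v$. The set $\mathbb S$ is thus a polytope. Initially, the stored values are zero and the stored input is uniform. Choosing the product distribution with the required mean satisfies Assumption 2.

Suppose a scheme tolerates level $\alpha>0$. There must be an admissible history after which no admissible continuation causes a transmission in the next $M-1$ steps. Otherwise, one could force transmissions at most $M-1$ steps apart forever, which violates the TS because $M-1<c/g$.

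In the last of these $M-1$ steps, the input is an affine function $u_a(z)=u_a^0+f_a^\top z$ of the new outputs $z\in[-\alpha,\alpha]^d$. Nonnegativity gives $u_a^0\ge\alpha|f_a|_1$. The other constraints give $\sum_au_a^0=1$ and $\sum_aaf_a^\top=I$. Taking the trace, as in the classical estimates of projection constants, we obtain

$$
d=\sum_af_a^\top a\le\sum_a|f_a|_1\le\frac1\alpha.
$$

Hence $\alpha\le1/(q(M-1))$. ∎

### F. Proof of Theorem 11

We use the plant (13), (14), whose state matrix is nilpotent, and take $v=0$ throughout. Every sequence $y$ that vanishes before time $N$ and satisfies $\sum_k|y(k)|\le\alpha N$ is generated at level $\alpha$. Indeed, it suffices to set $w_i(k-i):=y(k)/N$ for $i=1,\dots,N$ and $k\ge N$.

We also use the following observation. Suppose that, after some history, the three outputs $0$ and $\pm a$ with $a>0$ are all admissible and none of them causes a transmission. By (14), the input is at least $a$ for the outputs $\pm a$. By (3), it is then at least $a$ for the output $0$ as well.

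*Statement 1.* A fixed schedule that satisfies the TS has an interval of $N$ steps, starting at time $N$ or later, with at most $Ng/c$ transmissions. Apply the zero uncertainty. In each step of this interval without a transmission, the observation with $a=\alpha N$ gives $u\ge\alpha N$. All inputs are nonnegative, so (14) implies

$$\alpha N\cdot(1-g/c)N\le4N,$$

which is the claim.

*Statement 2.* Let $L:=\lfloor b/(c-g)\rfloor+1$, so that the TS excludes $L$ consecutive transmissions. Let $\lambda:=8/\alpha+5L$, and let $N\ge\max\{2,4\lambda^L/\alpha\}$ be a multiple of $L$. Suppose a scheme tolerates level $\alpha$.

We keep the output at zero before time $N$ and then choose it in $N/L$ successive rounds. In step $i=1,2,\dots$ of a round, consider the three candidates $0$ and $\pm\lambda^i$. If one of them causes a transmission, choose it and continue. Otherwise, choose $0$ and end the round.

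As long as all candidates are admissible, a round ends at some step $i\le L$. By the observation, its final input $u$ is at least $\lambda^i$. The absolute values of its outputs sum to at most

$$\sum_{j=1}^{i-1}\lambda^j\le\frac{u}{\lambda-1}.$$

Admissibility now follows by induction. All rounds lie in $\{N,\dots,2N-1\}$, so by (14) the final inputs of the completed rounds sum to at most $4N$. Their outputs therefore contribute at most $4N/(\lambda-1)\le\alpha N/2$ to $\sum_k|y(k)|$. The current round, including any candidate, contributes at most $2\lambda^L\le\alpha N/2$.

Thus, all $N/L$ rounds can be completed. Their final inputs sum to at least $\lambda N/L>4N$, which contradicts (14). ∎
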